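# Common solutions of split vector equilibrium, variational inequality and fixed point problems over convex sets with nonempty interior given by a separation oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek a point that solves a variational inequality over a closed convex set $C$, is fixed by a quasi-$\phi$-nonexpansive mapping $T$, and is sent by a bounded linear operator to a solution of a generalized vector mixed equilibrium problem. We give an inertial Halpern-type algorithm that never projects onto $C$. It uses a separating hyperplane at infeasible points and one arbitrary value of the operator at feasible points. In a uniformly convex and smooth Banach space it converges strongly whenever $C$ has nonempty interior, and no interior point has to be known. The operator may be maximal monotone, or pseudomonotone and upper hemicontinuous with weakly compact convex values. Quasi-monotone operators are covered under two further conditions. We assume that a common solution exists, that $I-T$ is demiclosed at zero, and that the equilibrium problem is determined by countably many monotone scalar problems. We also prove that the assumption on the interior cannot be omitted. In $\mathbb R^3$, with a constant operator and one convex constraint with Lipschitz gradient, no deterministic method based on values and gradients of the constraint converges to a solution of every instance.

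**Keywords:** split problem, vector equilibrium problem, quasi-monotone operator, separation oracle, constraint qualification, strong convergence, Banach space

**MSC 2020:** 47J25, 47J20, 47H05, 65K15

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $F:C\to2^{E^*}$, the variational inequality problem (VIP) asks for $x\in C$ and $\zeta\in Fx$ with
$$\langle y-x,\zeta\rangle\ge0,\quad\forall y\in C. \tag{1}$$
Its dual problem asks for $x\in C$ with
$$\langle y-x,\eta\rangle\ge0,\quad\forall y\in C,\ \forall\eta\in Fy. \tag{2}$$
We write $\mathrm{VIP}(C,F)$ and $\mathrm{DVIP}(C,F)$ for the solution sets. The second is closed and convex.

Let $X$ be a nonempty, closed and convex subset of a Banach space $E_2$. Let $P$ be a proper, closed and convex cone in a Hausdorff topological vector space $Y$, and let $e\in P$. For $f:X\times X\to Y$, $\psi:X\to Y$ and $A:X\to E_2^*$, put
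$$G(x,y)=f(x,y)+\psi(y)-\psi(x)+\langle y-x,Ax\rangle e .$$
The generalized vector mixed equilibrium problem (GVMEP), studied by Shan and Huang [2], asks for $x\in X$ such that $G(x,y)\in P$ for all $y\in X$. Given $C\subset E_1$, a mapping $T$ on $C$ and a bounded linear operator $L:E_1\to E_2$, Mewomo and Oyewole [1] considered the problem of finding a point of
$$\Gamma=\{p\in\mathrm{VIP}(C,F)\cap\mathrm{Fix}(T):Lp\in\mathrm{GVMEP}\}. \tag{3}$$

In [1] the feasible set is $C=\{x:h_j(x)\le0,\ 1\le j\le m\}$ with convex $h_j$, and the algorithm sees only linearizations of the $h_j$. The aim is to avoid projections onto $C$, and it has a long history. Fukushima [3] achieved it for strongly monotone operators in $\mathbb R^n$. Konnov [4,5] treated set-valued generalized monotone operators in $\mathbb R^n$ under Slater's condition. In Hilbert spaces, Bello Cruz and Iusem [6] obtained weak convergence of averages for monotone operators. He et al. [7] obtained weak convergence for monotone Lipschitz operators and smooth constraints, under a boundary condition comparing $F$ with the constraint gradients.

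The closest recent result we know is due to Díaz Millán [8], who proved strong convergence for maximal monotone operators in Hilbert spaces. His method needs a known Slater point. It also needs an oracle that approximately maximizes $\langle x-y,\eta\rangle$ over all $y\in C$ and $\eta\in Fy$. He observes that this oracle may be as expensive as the projection, and that the variant using a single forward evaluation remains heuristic.

The main theorem of [1] (Theorem 3.6 there) states strong convergence to the generalized projection of an anchor $u$ onto $\Gamma$. It assumes that $E_1$ is 2-uniformly convex and uniformly smooth, that the $h_j$ have Lipschitz gradients, and that $F$ is single-valued, semistrictly quasi-monotone and sequentially weakly continuous. It also requires a compact $X$, a vector-valued resolvent, a step size depending on $\|L\|$, and two conditions on the generated sequence itself.

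Its proof uses three further facts. The first is demiclosedness of $I-T$. The second is that points of $\Gamma$ satisfy (2), which can fail (Example 4.2). The third, in inequality (27) of [1], is the validity of (1) at a point of the relaxed set, which need not lie in $C$. We make the first two explicit. In place of the third we assume that $C$ has nonempty interior.

In this paper we prove the following.

1. A new algorithm converges strongly to $\Pi_\Gamma u$ using only a separation oracle for $C$ (Theorem 3.9, under (A1)–(A6) below). The constraints may be nonsmooth, $F$ may be set-valued, and $F$ and $T$ are evaluated only on $C$. The space $E_1$ need only be uniformly convex and smooth. Compactness of $X$, the vector resolvent, knowledge of $\|L\|$ and the conditions on the generated sequence are not needed.
2. If also $E_2$ is uniformly convex, $X$ has nonempty interior and a separation oracle, and the scalar bifunctions are subdifferentiable on the diagonal, then no resolvent is needed at all (Theorem 3.10).
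3. Without an assumption on $C$, no deterministic method that uses only values and gradients of the constraints converges for all the data admitted in [1] (Theorem 3.12).

In particular, strong convergence in the setting of [8] is possible without the global oracle and without knowing a Slater point (Corollary 3.11).

Several ingredients are borrowed. Switching between the operator and the constraints inside an inner direction search is due to Konnov [4,5], and such searches go back to Wolfe [9]. Our estimate for the search is the perceptron argument [10]. Perturbing the test point in (2) is a standard device for quasi-monotone operators [11]. The outer iteration is Halpern's [12], and the half-spaces for $T$ and $L$ are of the kinds used in [13,14]. Theorem 3.12 uses a resisting oracle [15], smoothed in the manner of [16]. What we add to the convergence analysis is a Baire category argument (Lemmas 3.5 and 3.6). It identifies weak limits of the search without compactness, smoothness of the constraints or local error bounds.

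Section 2 collects the tools. Section 3 contains the algorithm and the theorems. Examples are given in Section 4 and concluding remarks in Section 5.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $B(z,\varrho)$ for a closed ball. Let $E$ be smooth, strictly convex and reflexive. Then $J$ is a strictly monotone bijection onto $E^*$. The functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle \tag{4}$$
satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and vanishes only when $x=y$. By (4), $\phi(x_k,y_k)\to0$ whenever the two sequences are bounded and $\|x_k-y_k\|\to0$.

If $E$ is uniformly convex, then $J^{-1}$ is uniformly continuous on bounded sets. Moreover, the modulus of smoothness of $E^*$,
$$\rho(t)=\sup\{\tfrac12(\|a+b\|+\|a-b\|)-1:\ a,b\in E^*,\ \|a\|=1,\ \|b\|\le t\},$$
satisfies $\rho(t)/t\to0$ as $t\downarrow0$ (see [17]).

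**Lemma 2.1.** [18] *Let $D\subset E$ be nonempty, closed and convex, and let $x\in E$. The function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, and for every $y\in D$,*
$$\langle y-\Pi_Dx,Jx-J\Pi_Dx\rangle\le0,\qquad\phi(y,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(y,x).$$

**Lemma 2.2.** [19] *Let $E$ be uniformly convex and smooth. If $\phi(x_k,y_k)\to0$ and one of the two sequences is bounded, then $\|x_k-y_k\|\to0$.*

**Lemma 2.3.** *Let $\beta\in[0,1]$ and $x=J^{-1}(\beta Ju+(1-\beta)Jv)$. For every $p\in E$,*

(a) $\phi(p,x)\le\beta\phi(p,u)+(1-\beta)\phi(p,v)$;

(b) $\phi(p,x)\le(1-\beta)\phi(p,v)+2\beta\langle x-p,Ju-Jp\rangle$.

**Proof.** The function $V(a)=\phi(p,J^{-1}a)=\|p\|^2-2\langle p,a\rangle+\|a\|^2$ is convex on $E^*$, which gives (a). Its gradient at $Jx$ is $2(x-p)$. Hence
$$V(Jx)\le V(\beta Jp+(1-\beta)Jv)+2\beta\langle x-p,Ju-Jp\rangle .$$
Now (b) follows from convexity and $V(Jp)=0$. $\square$

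**Lemma 2.4.** [20] *Let $a_k\ge0$, $\beta_k\in(0,1)$, $\sum\beta_k=\infty$ and $a_{k+1}\le(1-\beta_k)a_k+\beta_kb_k$. Suppose that $\limsup_jb_{k_j}\le0$ for every subsequence with $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. Then $a_k\to0$.*

**Definition 2.5.** An operator $F:C\to2^{E^*}$ is

(i) *quasi-monotone* if $\langle y-x,\zeta\rangle>0$ implies $\langle y-x,\eta\rangle\ge0$, for all $x,y\in C$, $\zeta\in Fx$ and $\eta\in Fy$;

(ii) *pseudomonotone* if the same conclusion follows from $\langle y-x,\zeta\rangle\ge0$;

(iii) *upper hemicontinuous* if its restriction to each segment in $C$ is upper semicontinuous for the weak topology of $E^*$.

A mapping $T:C\to E$ is *quasi-$\phi$-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\mathrm{Fix}(T)$ and $x\in C$. In that case
$$\mathrm{Fix}(T)=\{p\in C:\phi(p,Tx)\le\phi(p,x),\ \forall x\in C\},$$
which is closed and convex. We call $I-T$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $x=Tx$.

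**Definition 2.6.** A *separation oracle* for $C$ decides whether a given point $y$ belongs to $C$. If not, it returns some $a\in E^*\setminus\{0\}$ with $\langle x-y,a\rangle\le0$ for all $x\in C$.

If $C=\{h_j\le0,\ 1\le j\le m\}$ with continuous convex $h_j$, any subgradient of any violated constraint will do. Slater's condition then implies $\operatorname{int}C\neq\emptyset$.

**Lemma 2.7.** [21] *Let $E$ be reflexive, let $M$ be maximal monotone and let $N_C$ be the normal cone operator of $C$. If $\operatorname{dom}M\cap\operatorname{int}C\ne\emptyset$, then $M+N_C$ is maximal monotone.*

For $g:X\times X\to\mathbb R$, let $\mathrm{EP}(g)=\{z\in X:g(z,y)\ge0,\ \forall y\in X\}$. We use the usual conditions, for all $x,y,z\in X$:

- (E1) $g(x,x)=0$;
- (E2) $g(x,y)+g(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;
- (E4) $g(x,\cdot)$ is convex and lower semicontinuous.

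Put $M_gz=\{\eta\in E^*:g(z,y)\ge\langle y-z,\eta\rangle,\ \forall y\in X\}$ for $z\in X$, and $M_gz=\emptyset$ otherwise.

**Lemma 2.8.** (see [22–24]) *Let $X\subset E$ be nonempty, closed and convex, and let $g$ satisfy* (E1)–(E4).

(i) *$\mathrm{EP}(g)=\{z\in X:g(y,z)\le0,\ \forall y\in X\}$, and this set is closed and convex.*

(ii) *For $x\in E$ and $r>0$ there is $z\in X$ with $g(z,y)+\frac1r\langle y-z,J(z-x)\rangle\ge0$ for all $y\in X$.*

(iii) *$M_g$ is maximal monotone.*

**Proof.** (i) One inclusion is (E2). For the other, put $y_t=z+t(y-z)$. Then $0\le tg(y_t,y)+(1-t)g(y_t,z)\le tg(y_t,y)$, and (E3) gives $g(z,y)\ge0$.

(ii) By [22,23], for all $x\in E$ and $r>0$ there is $z\in X$ with
$$g(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in X.$$
Apply this at the origin to the translated set $X-x$ and the translated bifunction.

(iii) Monotonicity follows from (E2), and the result just quoted shows that $J+M_g$ is onto. Let $(y,\eta)$ be monotonically related to $M_g$, and choose $z$ with $\eta+Jy-Jz\in M_gz$. Then $\langle z-y,Jy-Jz\rangle\ge0$. Hence $z=y$ and $\eta\in M_gy$. $\square$

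## 3 Main result

We first list the assumptions on problem (3), then describe the algorithm and analyse it. We write $J$ and $J_2$ for the duality mappings of $E_1$ and $E_2$.

- **(A1)** $E_1$ is uniformly convex and smooth. The set $C\subset E_1$ is closed and convex, has nonempty interior, and is given by a separation oracle.
- **(A2)** $F:C\to2^{E_1^*}$ has nonempty values, and one of the following holds:
  - (a) $F$ is quasi-monotone and upper hemicontinuous, with weakly compact convex values;
  - (b) $F$ is the restriction to $C$ of a maximal monotone operator.
- **(A3)** If $0\in Fz_k$ and $z_k\rightharpoonup z$, then $z\in\mathrm{VIP}(C,F)$.
- **(A4)** $T:C\to E_1$ is quasi-$\phi$-nonexpansive and $I-T$ is demiclosed at zero.
- **(A5)** $E_2$ is smooth, strictly convex and reflexive. There are continuous linear functionals $\xi_1,\xi_2,\dots$ on $Y$, not necessarily distinct, such that each $G_l=\xi_l\circ G$ satisfies (E1)–(E4) and $\mathrm{GVMEP}=\bigcap_l\mathrm{EP}(G_l)$.
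- **(A6)** $\emptyset\ne\Gamma\subset\mathrm{DVIP}(C,F)$.

**Remark 3.1.** (i) Suppose (A1) and (A2) hold and $F$ is pseudomonotone, as it is in case (b). Then (A3) and the inclusion in (A6) are automatic. Indeed, $\mathrm{VIP}(C,F)=\mathrm{DVIP}(C,F)$ by the definition and Lemma 3.5 below, and this set is weakly closed and contains the zeros of $F$.

(ii) A single-valued, quasi-monotone and sequentially weakly continuous $F$, as in [1], satisfies (A2) and (A3).

(iii) Suppose that $f(x,x)=0$ and $f(x,y)+f(y,x)\in-P$, that $f$ is separately continuous and $\psi$ is continuous, that $f(x,\cdot)$ and $\psi$ are $P$-convex, and that $A$ is monotone and hemicontinuous. Then $\xi\circ G$ satisfies (E1)–(E4) for every continuous linear $\xi$ that is nonnegative on $P$. The last part of (A5) holds whenever $P$ is a countable intersection of half-spaces $\{\xi_l\ge0\}$. This is true of every closed convex cone in a separable normed space.

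(iv) In the situation of (iii), a single functional suffices if $e\in\operatorname{int}P$ and the vector resolvent of [1,2] is everywhere defined. To see this, take $\xi\ge0$ on $P$ with $\xi(e)=1$, and let $z\in\mathrm{EP}(\xi\circ G)$. The value $z'$ of that resolvent at $J_2^{-1}(J_2z-rAz)$ satisfies
$$f(z',y)+\psi(y)-\psi(z')+\langle y-z',Az+\tfrac1r(J_2z'-J_2z)\rangle e\in P,\quad\forall y\in X.$$
Put $y=z$, apply $\xi$ and add $\xi(G(z,z'))\ge0$. This gives $\langle z-z',J_2z-J_2z'\rangle\le0$, so $z'=z$ and $z\in\mathrm{GVMEP}$. Thus the equilibrium problems that have such a resolvent are equivalent to scalar ones.

Fix a nonincreasing sequence $\tau_i\in(0,1]$ with $\tau_i\to0$, for instance $\tau_i=1/i$. The following search replaces both the linesearch and the projection onto $C$.

**Procedure 3.2** (search for $(C,F)$ from $w$ with budget $N$). Put $s_0=0\in E_1^*$. For $i=1,\dots,N$ do the following.

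1. Put $d_i=J^{-1}s_{i-1}/\|s_{i-1}\|$, with $d_i=0$ if $s_{i-1}=0$. The $i$-th *probe* is $y_i=w-\tau_id_i$.
2. If $y_i\notin C$, let $a_i$ be the answer of the separation oracle. If $y_i\in C$, take any $a_i\in Fy_i$. Put $n_i=a_i/\|a_i\|$, with $n_i=0$ if $a_i=0$.
3. If $\langle d_i,n_i\rangle\ge\tau_i$, stop and return $H=\{x:\langle x-y_i,n_i\rangle\le0\}$. Otherwise the $i$-th test *fails*; put $s_i=s_{i-1}+n_i$.

If all $N$ tests fail, return $H=E_1$.

By (2) and Definition 2.6,
$$\mathrm{DVIP}(C,F)\subset H. \tag{5}$$
If the search stops at index $i$, then
$$\|w-v\|\ge\langle w-v,n_i\rangle\ge\langle w-y_i,n_i\rangle\ge\tau_i^2,\quad\forall v\in H. \tag{6}$$

**Algorithm 3.3.** Choose $x_0,x_1,u\in E_1$, a number $r>0$, and sequences $\beta_k\in(0,1)$, $\theta_k\in[0,1]$ and $N_k\in\mathbb N$ such that

- (B1) $\beta_k\to0$ and $\sum\beta_k=\infty$;
- (B2) $\theta_k/\beta_k\to0$;
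- (B3) $N_k\to\infty$, however slowly.

For $k\ge1$ perform the following steps.

**Step I:** Compute $w_k=J^{-1}(Jx_k+\theta_k(Jx_{k-1}-Jx_k))$.

**Step II:** Run Procedure 3.2 from $w_k$ with budget $N_k$, and call its output $H_k$. If some probe lies in $C$, let $c_k$ be the last such probe and put
$$S_k=\{x:\phi(x,Tc_k)\le\phi(x,c_k)\}.$$
Otherwise put $S_k=E_1$.

**Step III:** For $l\le N_k$, find $z_{k,l}\in X$ with
$$G_l(z_{k,l},y)+\tfrac1r\langle y-z_{k,l},J_2(z_{k,l}-Lw_k)\rangle\ge0,\quad\forall y\in X. \tag{7}$$
Let $z_k$ be one of these points farthest from $Lw_k$, and put
$$Q_k=\{x:\langle Lx-z_k,J_2(Lw_k-z_k)\rangle\le0\}.$$

**Step IV:** Compute
$$v_k=\Pi_{H_k\cap S_k\cap Q_k}w_k,\qquad x_{k+1}=J^{-1}(\beta_kJu+(1-\beta_k)Jv_k).$$

The projection in Step IV is onto an intersection of at most three half-spaces.

The next three lemmas concern the search alone and use only (A1)–(A3). The first says that the half-spaces met during a long run of failures cannot all contain a ball of fixed size.

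**Lemma 3.4.** *Given $K,\varrho>0$ and $i_0\in\mathbb N$, there is $m\ge i_0$ with the following property. If the first $m$ tests of a search from $w$ fail and $\|w-z\|\le K$, then $\langle y_i-z,n_i\rangle<\varrho$ for some $i$ with $i_0\le i\le m$.*

**Proof.** Put $\varepsilon=\varrho/(2K)$, and choose $R>0$ such that $2t\rho(1/t)\le\varepsilon$ for all $t\ge R$. Suppose that the $i$-th test fails and $t=\|s_{i-1}\|\ge R$. Then
$$\|s_{i-1}+n_i\|+\|s_{i-1}-n_i\|\le2t+\varepsilon,\qquad\|s_{i-1}-n_i\|\ge\langle d_i,s_{i-1}-n_i\rangle>t-\tau_i .$$
Hence $\|s_i\|\le\|s_{i-1}\|+\tau_i+\varepsilon$. If instead $\|s_{i-1}\|<R$, then $\|s_i\|\le R+1$. By induction, after $m$ failed tests,
$$\|s_m\|\le R+1+\sigma_m+\varepsilon m,\qquad\text{where }\sigma_m=\tau_1+\dots+\tau_m=o(m).$$

Suppose now that $\langle y_i-z,n_i\rangle\ge\varrho$ for $i_0\le i\le m$. Then $\langle w-z,n_i\rangle\ge\varrho-\tau_i$ for these $i$, and $\langle w-z,n_i\rangle\ge-K$ for $i<i_0$. Summing, we obtain
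$$\varrho(m-i_0)-\sigma_m-Ki_0\le\langle w-z,s_m\rangle\le K(R+1+\sigma_m)+\tfrac12\varrho m .$$
This is false for large $m$, and the threshold does not depend on $w$, $z$ or the answers received. $\square$

We shall combine Lemma 3.4 with the elementary implication
$$\|n\|=1\ \text{ and }\ \langle y-x,n\rangle\ge0\ \ \forall x\in B(z,\varrho)\quad\Longrightarrow\quad\langle y-z,n\rangle\ge\varrho. \tag{8}$$

**Lemma 3.5.** *If $q\in C\setminus\mathrm{VIP}(C,F)$, then the set*
$$W=\{y\in C:\langle q-y,\eta\rangle>0\text{ for some }\eta\in Fy\}$$
*is not meagre in $E_1$. In particular, $\mathrm{DVIP}(C,F)\subset\mathrm{VIP}(C,F)$.*

**Proof.** It suffices to find a point $o$ and a nonempty open set $U$ such that every $z\in U$ satisfies $o+t(z-o)\in W$ for all small $t>0$. For then $U\subset\bigcup_{j\ge1}(o+j(W-o))$, and Baire's theorem shows that $W$ is not meagre.

**Case (a).** Put $\chi(z)=\max_{\zeta\in Fq}\langle z-q,\zeta\rangle$. The set $Fq$ is convex and weakly compact, so the minimax theorem [25] gives
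$$\inf_{z\in C}\chi(z)=\max_{\zeta\in Fq}\ \inf_{z\in C}\langle z-q,\zeta\rangle<0,$$
the last inequality because $q$ does not solve (1). The function $\chi$ is continuous and $\operatorname{int}C$ is dense in $C$. Hence $U=\{z\in\operatorname{int}C:\chi(z)<0\}$ is nonempty and open.

Let $z\in U$. The weakly open set $\{\eta:\langle z-q,\eta\rangle<0\}$ contains $Fq$, so it contains $F(q+t(z-q))$ for small $t>0$. Thus $q+t(z-q)\in W$, and we take $o=q$.

**Case (b).** By Lemma 2.7, $F+N_C$ is maximal monotone, and $0\notin(F+N_C)q$. So there are $y_0\in C$, $\eta_0\in Fy_0$ and $\nu_0\in N_C(y_0)$ with $\langle q-y_0,\eta_0+\nu_0\rangle>0$. Since $\langle q-y_0,\nu_0\rangle\le0$, we have $\langle q-y_0,\eta_0\rangle>0$.

Take $o=\frac12(q+y_0)$ and $U=\operatorname{int}C$. Let $z\in U$, $\zeta\in Fz$, $t\in(0,1)$, $y=o+t(z-o)$ and $\eta\in Fy$. The identity $(1-t)(q-y)=(1-t)(y-y_0)+2t(y-z)$ and monotonicity give
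$$(1-t)\langle q-y,\eta\rangle\ge(1-t)\langle y-y_0,\eta_0\rangle+2t\langle y-z,\zeta\rangle .$$
As $t\downarrow0$, the right-hand side tends to $\frac12\langle q-y_0,\eta_0\rangle>0$. Hence $y\in W$ for small $t$. $\square$

**Lemma 3.6.** *Let $w_k\rightharpoonup q$. Suppose that a search from $w_k$ has $m_k$ failed tests, where $m_k\to\infty$. Then:*

(i) *for large $k$ some probe lies in $C$, and the last such probe $c_k$ satisfies $\|c_k-w_k\|\to0$;*

(ii) *$q\in\mathrm{VIP}(C,F)$.*

**Proof.** Denote the probes and normals of the $k$-th search by $y_{k,i}$ and $n_{k,i}$. Note that $\|y_{k,i}-w_k\|\le\tau_i$ and that $\{w_k\}$ is bounded.

(i) Take a ball $B(z,\varrho)\subset C$. By (8), every probe outside $C$ satisfies $\langle y_{k,i}-z,n_{k,i}\rangle\ge\varrho$. Fix $i_0$. By Lemma 3.4, for all large $k$ some probe of index at least $i_0$ lies in $C$, and then $\|c_k-w_k\|\le\tau_{i_0}$. Since $i_0$ is arbitrary, (i) follows. As $C$ is weakly closed, we also get $q\in C$.

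(ii) Suppose that $q\notin\mathrm{VIP}(C,F)$. We claim that there is $l_0$ such that $\|n_{k,i}\|=1$ for all probes with $k,i\ge l_0$. Otherwise there would be probes $y_{k,i}\in C$ with $0\in Fy_{k,i}$ and $k,i\to\infty$. These converge weakly to $q$, contrary to (A3).

For $l\ge l_0$, define
$$W_l=\{y\in C:\text{ there is }\eta\in Fy\text{ with }\langle w_k-y,\eta\rangle>\tau_l\|\eta\|\text{ for all }k\ge l\}.$$
Since $w_k\rightharpoonup q$ and $\tau_l\to0$, these sets cover the set $W$ of Lemma 3.5. As $W$ is not meagre, the closure of some $W_l$ contains a ball $B(z,\varrho)$.

Let $y\in W_l$, with corresponding $\eta$, and consider a probe with $k,i\ge l$. We show that
$$\langle y_{k,i}-y,n_{k,i}\rangle\ge0. \tag{9}$$
If $y_{k,i}\notin C$, this holds because $y\in C$. If $y_{k,i}\in C$, then
$$\langle y_{k,i}-y,\eta\rangle\ge\langle w_k-y,\eta\rangle-\tau_l\|\eta\|>0,$$
and (9) follows from quasi-monotonicity.

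The left-hand side of (9) is continuous in $y$, so (9) holds on all of $B(z,\varrho)$. By (8), $\langle y_{k,i}-z,n_{k,i}\rangle\ge\varrho$ for all probes with $k,i\ge l$. Since $m_k\to\infty$, this contradicts Lemma 3.4. $\square$

We now return to the algorithm, and assume (A1)–(A6) and (B1)–(B3).

**Lemma 3.7.** *The set $\Gamma$ is closed and convex, and Algorithm 3.3 is well defined. For $p\in\Gamma$, the numbers $\phi(p,x_k)$, $\phi(p,w_k)$ and $\phi(p,v_k)$ are at most*
$$K_p=\max\{\phi(p,u),\phi(p,x_0),\phi(p,x_1)\},$$
*and*
$$\phi(p,v_k)+\phi(v_k,w_k)\le\phi(p,w_k)\le\phi(p,x_k)+\theta_kK_p. \tag{10}$$

**Proof.** By (A5), (A6) and Lemma 3.5,
$$\Gamma=\mathrm{DVIP}(C,F)\cap\mathrm{Fix}(T)\cap\bigcap_lL^{-1}(\mathrm{EP}(G_l)).$$
This set is closed and convex. The points $z_{k,l}$ exist by Lemma 2.8(ii).

Let $p\in\Gamma$. Then $p\in H_k$ by (5), and $p\in S_k$ by (A4). Lemma 2.8(i) gives $G_l(z_{k,l},Lp)\le0$, so (7) with $y=Lp$ shows that $p\in Q_k$. Hence $v_k$ is well defined, and Lemma 2.1 gives the first inequality in (10). By Lemma 2.3(a),
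$$\phi(p,w_k)\le(1-\theta_k)\phi(p,x_k)+\theta_k\phi(p,x_{k-1}),\qquad\phi(p,x_{k+1})\le\beta_k\phi(p,u)+(1-\beta_k)\phi(p,v_k).$$
The bound $K_p$ follows by induction, and it gives the second inequality in (10). $\square$

**Lemma 3.8.** *Suppose that $\|v_k-w_k\|\to0$ and $w_k\rightharpoonup q$ along a subsequence. Then $q\in\Gamma$.*

**Proof.** All limits are taken along the subsequence. Let $m_k$ be the number of failed tests in Step II. Either $m_k=N_k$, or $\tau_{m_k+1}^2\le\|w_k-v_k\|$ by (6). Hence $m_k\to\infty$. Lemma 3.6 gives $q\in\mathrm{VIP}(C,F)$ and $\|c_k-w_k\|\to0$.

Since $v_k\in S_k$ and $\|v_k-c_k\|\to0$, we have $\phi(v_k,Tc_k)\le\phi(v_k,c_k)\to0$. By Lemma 2.2, $\|v_k-Tc_k\|\to0$, and so $\|c_k-Tc_k\|\to0$. As $c_k\rightharpoonup q$, (A4) gives $q\in\mathrm{Fix}(T)$.

Since $v_k\in Q_k$,
$$\|Lw_k-z_k\|^2\le\langle Lw_k-Lv_k,J_2(Lw_k-z_k)\rangle\le\|L\|\,\|w_k-v_k\|\,\|Lw_k-z_k\| .$$
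Fix $l$. By the choice of $z_k$ and (B3), $\|Lw_k-z_{k,l}\|\to0$. Thus $z_{k,l}\rightharpoonup Lq$ and $Lq\in X$. For $y\in X$, (E2) and (7) give
$$G_l(y,z_{k,l})\le\tfrac1r\|y-z_{k,l}\|\,\|z_{k,l}-Lw_k\|\to0 .$$
By (E4), $G_l(y,Lq)\le0$, so $Lq\in\mathrm{EP}(G_l)$ by Lemma 2.8(i). Since $l$ is arbitrary, $Lq\in\mathrm{GVMEP}$. $\square$

**Theorem 3.9.** *Assume* (A1)–(A6) *and* (B1)–(B3). *Then the sequence $\{x_k\}$ generated by Algorithm 3.3 converges strongly to $\Pi_\Gamma u$, whichever separating functionals and values of $F$ are supplied.*

**Proof.** Put $p=\Pi_\Gamma u$, $a_k=\phi(p,x_k)$ and
$$b_k=K_p\frac{\theta_k}{\beta_k}+2\langle x_{k+1}-p,Ju-Jp\rangle .$$
The sequences $\{x_k\}$, $\{w_k\}$, $\{v_k\}$ and $\{b_k\}$ are bounded, by Lemma 3.7 and (B2). Lemma 2.3(b) and (10) give
$$a_{k+1}\le(1-\beta_k)a_k-(1-\beta_k)\phi(v_k,w_k)+\beta_kb_k. \tag{11}$$

Consider a subsequence along which $\liminf(a_{k+1}-a_k)\ge0$. By (11) and (B1), $\phi(v_k,w_k)\to0$ along it, and so $\|v_k-w_k\|\to0$. Moreover,
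$$\|Jx_{k+1}-Jv_k\|=\beta_k\|Ju-Jv_k\|\to0 .$$
Since $J^{-1}$ is uniformly continuous on bounded sets, it follows that $\|x_{k+1}-w_k\|\to0$.

Pass to a further subsequence on which $b_k$ tends to its upper limit and $w_k\rightharpoonup q$. Then $q\in\Gamma$ by Lemma 3.8. By (B2) and Lemma 2.1, that upper limit equals
$$2\langle q-p,Ju-Jp\rangle\le0 .$$
Lemma 2.4 now gives $a_k\to0$, and Lemma 2.2 gives $x_k\to p$. $\square$

The search can also replace the resolvents in Step III.

**Theorem 3.10.** *In addition to the assumptions of Theorem 3.9, suppose that $E_2$ is uniformly convex, that $X$ has nonempty interior and a separation oracle, and that $M_{G_l}y\ne\emptyset$ for all $l$ and all $y\in X$. Replace Step III by the following step.*

**Step III′:** For each $l\le N_k$, run Procedure 3.2 in $E_2$ for $(X,M_{G_l})$ from $Lw_k$ with budget $N_k$. Let $H_k'$ be the output of a search with the fewest failed tests, and put $Q_k=L^{-1}(H_k')$.

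*Then $x_k\to\Pi_\Gamma u$ strongly.*

**Proof.** By Lemma 2.8(iii) and Remark 3.1(i), each pair $(X,M_{G_l})$ satisfies (A1)–(A3) in $E_2$. By the same remark and the definition of $M_{G_l}$,
$$\mathrm{DVIP}(X,M_{G_l})=\mathrm{VIP}(X,M_{G_l})=\mathrm{EP}(G_l).$$
Thus $\Gamma\subset Q_k$ by (5), and Lemma 3.7 remains valid.

In the situation of Lemma 3.8, let $m_k'$ be the least number of failed tests in Step III′. Either $m_k'=N_k$, or $\tau_{m_k'+1}^2\le\|Lw_k-Lv_k\|$ by (6). Hence $m_k'\to\infty$. For each fixed $l$, Lemma 3.6 gives $Lq\in\mathrm{EP}(G_l)$. So Lemma 3.8 also remains valid, and the proof of Theorem 3.9 applies unchanged. $\square$

Taking $T=I$, $X=E_2$, $G=0$ and $\theta_k=0$, we obtain a method in closed form.

**Corollary 3.11.** *Let $E_1$ be a Hilbert space, and let $C=\{h\le0\}$, where $h$ is continuous and convex and takes a negative value somewhere. Let $F$ be a pseudomonotone operator satisfying* (A2), *for example a maximal monotone operator whose domain contains $C$. Suppose that $\mathrm{VIP}(C,F)\ne\emptyset$ and that* (B1) *and* (B3) *hold.*

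*Run Procedure 3.2 from $x_k$ with budget $N_k$, using subgradients of $h$ at infeasible probes. Put $v_k=x_k-\langle x_k-y_i,n_i\rangle n_i$ if it stops at index $i$, and $v_k=x_k$ otherwise. Then the sequence*
$$x_{k+1}=\beta_ku+(1-\beta_k)v_k$$
*converges strongly to the solution of* (1) *nearest to $u$.*

Finally, we show that the assumption $\operatorname{int}C\neq\emptyset$ cannot be omitted, whatever algorithm is used.

By a *deterministic first-order method* we mean a rule that, for $j=1,2,\dots$, selects a query point $q_j$ and an iterate $x_j$ as arbitrary functions of the earlier answers $(h(q_i),\nabla h(q_i))$, $i<j$. A method that makes finitely many queries per iteration takes this form once its iterates are suitably repeated. This includes the algorithm of [1].

**Theorem 3.12.** *Let $E_1=\mathbb R^3$ and $F\equiv(-1,0,0)$. For every deterministic first-order method there is a convex function $h:\mathbb R^3\to\mathbb R$ with $1$-Lipschitz gradient such that $C=\{h\le0\}$ is a compact planar quadrilateral and $\{x_j\}$ does not converge to a point of $\mathrm{VIP}(C,F)$.*

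**Proof.** Write points as $(a,b,t)$. The solutions of (1) are the maximizers of $a$ on $C$. For $m\ge0$ put
$$\Delta_m=\{(a,b):|b|\le1,\ -1\le a\le4^{-m}(2+(-1)^mb)\}.$$
These quadrilaterals decrease to $[-1,0]\times[-1,1]$. On $\Delta_m$, the maximum of $a$ is attained only at $b=(-1)^m$.

*The answers.* Start with $m_0=0$, $I_0=[0,1]$ and $D_0=\Delta_0\times I_0$. At stage $j\ge1$, the earlier answers determine $q_j$ and $x_j$. Let $b_j$ be the second coordinate of $x_j$, and set
$$m_j=\begin{cases}m_{j-1}+1,&\text{if }(-1)^{m_{j-1}}b_j>\frac12,\\ m_{j-1},&\text{otherwise.}\end{cases}$$
Choose a nondegenerate compact interval $I_j\subset I_{j-1}$, of length at most $2^{-j}$, that does not contain the third coordinate of $q_j$. Put $D_j=\Delta_{m_j}\times I_j$. Then $D_j\subset D_{j-1}$ and $q_j\notin D_j$.

Assume that points $y_i$ and functions $\omega_i$ with $\omega_i(y_i)>0$ have been defined for $1\le i<j$. Choose $\varepsilon_j\in(0,1]$ so small that
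$$\varepsilon_j\max_{x\in D_0}\|y_i-x\|^2\le\omega_i(y_i),\quad1\le i<j. \tag{12}$$
Define
$$\omega_j=\max_{1\le i\le j}\varepsilon_i\operatorname{dist}(\cdot,D_i)^2,\qquad y_j=\arg\min_y\{\omega_j(y)+\tfrac12\|y-q_j\|^2\}.$$
Answer the $j$-th query with the value $\omega_j(y_j)+\frac12\|y_j-q_j\|^2$ and the gradient $q_j-y_j$.

To continue the induction we need $\omega_j(y_j)>0$. If this fails, then $y_j\in D_j$, and so $0\le\omega_j(y)\le\|y-y_j\|^2$ for all $y$. Hence $\nabla\omega_j(y_j)=0$, and optimality of $y_j$ gives $q_j=y_j\in D_j$, a contradiction.

*The constraint.* The function $\omega=\sup_j\omega_j$ is finite, convex and nonnegative. It vanishes exactly on the quadrilateral $D=\bigcap_jD_j$. Let $h$ be its Moreau envelope,
$$h(x)=\min_y\{\omega(y)+\tfrac12\|y-x\|^2\}.$$
By [26], $h$ is convex with $1$-Lipschitz gradient, and $\nabla h(x)$ equals $x$ minus the minimizer. Clearly $C=\{h\le0\}=D$.

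We have $\omega\ge\omega_j$, and (12) gives $\omega(y_j)=\omega_j(y_j)$. Hence $y_j$ is also the minimizer in the definition of $h(q_j)$, with the same minimum value. So the answers given are exactly $h(q_j)$ and $\nabla h(q_j)$, and $\{x_j\}$ is the sequence that the method generates for $h$.

**Case 1.** The sequence $\{m_j\}$ is eventually equal to some $m$. Then $C=\Delta_m\times\{t^*\}$ for some $t^*$, and the unique solution has $b=(-1)^m$. But $(-1)^mb_j\le\frac12$ for all large $j$, so $\{x_j\}$ does not converge to it.

**Case 2.** We have $m_j\to\infty$. Each increase from an even value requires $b_j>\frac12$, and each increase from an odd value requires $b_j<-\frac12$. Both happen infinitely often, so $\{x_j\}$ diverges. $\square$

With $T=I$ and a trivial equilibrium problem, these instances satisfy all of (A1)–(A6) except $\operatorname{int}C\ne\emptyset$. They also satisfy all the hypotheses that [1] places on the data.

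## 4 Examples

The examples below are analytical. We report no numerical experiments.

**Example 4.1.** Let $E_1=\ell_3$, which is uniformly convex and smooth but not 2-uniformly convex. Put
$$C=\{x:\|x\|_\infty+\|x\|_3\le4\},\qquad\nu(x)=\sup_{j\ge5}|x_j|,\qquad Fx=(5-\|x\|_3)\,\partial\nu(x),\qquad T=I.$$
The constraint is nonsmooth, and $0\in\operatorname{int}C$. The operator $F$ is a positive continuous multiple of a subdifferential, so it is pseudomonotone and satisfies (A2)(a). It is set-valued, and $\mathrm{VIP}(C,F)=\{x\in C:\nu(x)=0\}$. Subgradients of the constraint and values of $F$ can be read off from the coordinates of $x$.

Let $E_2=X=\mathbb R^3$, $Lx=(x_1,x_2,x_3)$, $Y=\mathbb R^2$ and $P=\mathbb R^2_+$. Put $\mathbf i=(1,0,0)$ and $\mathbf j=(0,1,0)$, and use the cross product to define
$$G(z,y)=\big(\langle y-z,\mathbf i\times(z-\mathbf i)\rangle,\ \langle y-z,\mathbf j\times(z-\mathbf i)\rangle\big).$$
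Condition (A5) holds with the two coordinate functionals, and $\mathrm{GVMEP}=\{\mathbf i\}$. For each nonzero $\xi=(\lambda,\mu)\in\mathbb R^2_+$, however, $\mathrm{EP}(\xi\circ G)$ is the whole line $\mathbf i+\mathbb R(\lambda\mathbf i+\mu\mathbf j)$. By Remark 3.1(iv), the vector resolvent of [1,2] is not everywhere defined for this problem.

Here $\Gamma=C\cap\{(1,0,0,t,0,\dots):t\in\mathbb R\}$. Theorems 3.9 and 3.10 both apply, and for $u=0$ the iterates converge in norm to $(1,0,0,\dots)$.

**Example 4.2.** Let $E_1=\mathbb R$, $C=[-1,1]$, $Fx=x^2$ and $T=I$, with a trivial equilibrium problem. The operator is continuous and semistrictly quasi-monotone, but $\Gamma=\{-1,0\}$ and $\mathrm{DVIP}(C,F)=\{-1\}$. Thus $\Gamma$ is not convex, and $u=-\frac12$ has two nearest points in it. A condition such as (A6) is therefore needed even to state the conclusion of Theorem 3.9, or that of [1, Theorem 3.6].

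## 5 Conclusion

Under (A1)–(A6), problem (3) can be solved in norm using only a separation oracle for the feasible set and single values of a possibly set-valued operator. Theorem 3.12 shows that no deterministic first-order method can do the same for all convex constraints with Lipschitz gradient.

**Remark 5.1.**

(i) Theorem 3.9 concerns a different algorithm from that of [1]. It adds to the hypotheses stated there the demiclosedness in (A4), the inclusion in (A6) and the interior condition, for the reasons given in Section 1.

(ii) We prove no rate of convergence, whereas [8] obtains rates from its stronger oracle. The budget $N_k$ must tend to infinity, although it may do so arbitrarily slowly.

(iii) Theorem 3.12 shows that some constraint qualification is needed. It does not show that nonempty interior is the weakest one, and it does not address randomized methods.
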